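# The Cube-Root Rate for Feature Contributions in Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-specific $R^2$ is defined by fitting an optimal model on every subset of features and taking Shapley values. It is reported for data with far more features than samples, where strong dependence spreads the explained variation over many features. We determine how accurately the whole decomposition can be learned in this regime. For ensembles of bounded depth and total leaf weight, and for any joint distribution of $p$ features and a bounded label, the absolute errors of all $p$ empirical contributions sum to $O\{(\log^5p/n)^{1/3}\}$. No estimator improves on the order $n^{-1/3}$ once $p$ is at least of order $n^2$, although the total $R^2$ and each single contribution can be estimated at rate $(\log p/n)^{1/2}$. The upper bound follows from a stability theorem with the sharp exponent $2/3$, which holds for general smooth convex losses. We also show that the total contribution of a group of features can be approximated with a number of trees polylogarithmic in $p$.

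## 1 Introduction

Tree ensembles are often fitted to thousands of correlated measurements, such as gene expression levels, in order to learn which of them explain an outcome. Shapley values (Shapley, 1953) divide the $R^2$ of such a fit among the features and share the credit between correlated ones (Lipovetsky and Conklin, 2001; Owen and Prieur, 2017; Covert et al., 2020).

Jiang et al. (2025) define feature-specific $R^2$ through an optimal model for each feature subset. To calculate it quickly, their algorithm Q-SHAP replaces these models by predictions read off one fitted ensemble; see also Jiang et al. (2026). They apply it to 17,261 genes measured on 551 samples. Under dependence, this replacement changes the quantity being calculated (Amoukou et al., 2022). A more basic question is whether so few samples determine the decomposition at all, even if every subset could be refitted.

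Existing guarantees concern other settings. Williamson and Feng (2020) prove asymptotic normality and Bénard et al. (2022) prove consistency, both with $p$ fixed. Broto et al. (2019) let $p$ grow and obtain nearly parametric rates for Gaussian linear models with block-diagonal covariance. A recent preprint (arXiv:2612.43029) compares the minimax errors of importance and prediction over classes of bounded size, and finds regimes where they agree or differ by a logarithmic factor.

In high dimensions, small error in each coordinate is a weak guarantee. If a thousand correlated genes share the explained variation equally, then the zero vector is accurate in every coordinate. We therefore use the $\ell_1$ error, which controls the total contribution of every group of features simultaneously, including groups chosen after seeing the data. We show that its minimax rate is $n^{-1/3}$ up to logarithmic factors, so the decomposition is polynomially harder to learn than the $R^2$ it decomposes. We are not aware of an earlier $\ell_1$ guarantee for refitted Shapley values with $p\gg n$ and an unknown, unrestricted feature distribution.

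Section 2 defines the target and its estimate. Section 3 proves the stability theorem. Section 4 derives the minimax rate and gives an algorithm, and Section 5 concludes. The propositions are proved in the appendices.

## 2 Shapley Values of $R^2$ under Refitting

### 2.1 Model specification

Let $Y\in[-1,1]$ be a label with positive variance, let $X=(X_1,\ldots,X_p)$, and put $\mathcal P=\{1,\ldots,p\}$. Each feature has between one and $s$ candidate split points, fixed in advance. Let $\mathcal H$ be the set of trees of depth at most $D$ with leaf values $\pm1$, including the two constants. A tree $h$ splits on a set $S(h)$ of at most $d=2^D-1$ features, and $|\mathcal H|\le(ps+2)^{2d+1}$.

For $F\subseteq\mathcal P$ and a budget $B\ge1$, define
$$
K_F=\operatorname{conv}\{h\in\mathcal H:S(h)\subseteq F\},\qquad Q_F=\min_{f\in K_F}E\{Y-Bf(X)\}^2 .
$$
The class $BK_F$ consists of all sums of depth-$D$ trees on $F$ whose largest absolute leaf values add up to at most $B$. The number of trees is unrestricted, and $Q_\emptyset=\operatorname{var}(Y)$. The population feature-specific $R^2$ is $\phi_{\rho^2}=\phi(Q)/Q_\emptyset$, where
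$$
\phi_j(Q)=\frac1p\sum_{F\subseteq\mathcal P\setminus j}\binom{p-1}{|F|}^{-1}(Q_F-Q_{F\cup j}). \tag{1}
$$

If every oracle model $m_F=E[Y\mid X_F]$ belongs to $BK_F$, this is the oracle decomposition targeted by Jiang et al. (2025). The condition holds for independent features whenever $m_{\mathcal P}\in BK_{\mathcal P}$. It also holds for any Markov chain of binary features, if $m_{\mathcal P}$ is an ensemble with budget $B$ whose trees each use at most $D/2$ features. Indeed, the conditional mean of such a tree depends only on the nearest members of $F$ on either side of its features. Our theorems do not assume the condition.

### 2.2 Empirical Estimation

Given $n$ independent observations, let
$$
\hat Q_F=\min_{f\in K_F}\frac1n\sum_{i=1}^n\{y_i-Bf(\mathbf x_{i\cdot})\}^2,\qquad \phi_{R^2}=\phi(\hat Q)/\hat Q_\emptyset ,
$$
with $0/0=0$. To see why we refit, take uniform signs $X_1,X_2$ with correlation $\varrho$, and $Y=X_1$. Then $\phi_{\rho^2}=(1-\varrho^2/2,\varrho^2/2)$, whereas Q-SHAP applied to the perfect stump on $X_1$ returns $(1,0)$.

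### 2.3 From Risks to Shapley Values

Standard concentration makes $\delta=\max_F|Q_F-\hat Q_F|$ of order $(\log p/n)^{1/2}$. Each coordinate of (1) then changes by at most $2\delta$. For the sum over coordinates, general arguments give only $O(\delta\sqrt p)$, which is useless when $p>n$. The next section reduces the dependence on $p$ to a power of $\log p$ by using the fact that both games come from convex optimization.

## 3 Stability of Shapley Values for Convex Fits

### 3.1 Notations

We use $C$ for absolute constants. A *fitting game* is specified by the following objects.

- A finite family $\mathcal H$ of vectors of norm at most one in a Hilbert space. Each has a set $S(h)\subseteq\mathcal P$ of size at most $d$, and some $S(h)$ is empty. The sets $K_F$ are defined as above.
- A convex function $L$ on this space with 1-Lipschitz gradient, such that $\|\nabla L\|\le1$ on $K_{\mathcal P}$.

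The game is $Q_F=\min_{K_F}L$. Throughout this section, $Q$ and $\hat Q$ are any two fitting games with the same $p$, $d$ and $|\mathcal H|$. We put $\Lambda=\log(2p|\mathcal H|)$.

Write $z_j=1\{j\in F\}$ and $\partial_jg(F)=g(F\cup j)-g(F\setminus j)$. Let $E_q$ denote expectation when the $z_j$ are independent Bernoulli$(q)$, and let $\kappa=q(1-q)$. With $\Delta_j=-\partial_jQ\ge0$, the formula of Owen (1972) reads
$$
\phi_j(Q)=\int_0^1E_q\Delta_j\,dq. \tag{2}
$$
If $b$ does not depend on $z_j$, then
$$
\kappa E_q[b\,\partial_jg]=E_q[g\,b\,(z_j-q)]. \tag{3}
$$

For each $F$, fix a minimizer $f_F=\sum_hw_h(F)h$, written as a convex combination of vectors with $S(h)\subseteq F$. The weight on feature $j$ is $W_j(F)=\sum_{h:j\in S(h)}w_h(F)$. These weights sum to at most $d$ and vanish outside $F$, so
$$
q\sum_jE_qW_j(F\cup j)=E_q\sum_jW_j(F)\le d. \tag{4}
$$

Let $r_F=-\nabla L(f_F)$ be the residual. Put $x_F=(r_F,\langle f_F,r_F\rangle)$ and $\tilde h=(h,-1)$, so that $\langle\tilde h,x_F\rangle=\langle h-f_F,r_F\rangle$. Optimality gives
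$$
\langle\tilde h,x_F\rangle\le0\quad\text{if }S(h)\subseteq F,\qquad\text{with equality if }w_h(F)>0. \tag{5}
$$
The *violation* of feature $j$ is the steepest boosting slope that it makes available,
$$
v_j(F)=\max\{\langle\tilde h,x_{F\setminus j}\rangle:S(h)\subseteq F\cup j\}\in[0,2].
$$
Neither $\Delta_j$ nor $v_j$ depends on $z_j$. Hats denote the same quantities for $\hat Q$, and $\bar v_j=\max(v_j,\hat v_j)$.

### 3.2 Covering the violating features

**Proposition 1.** *In every fitting game,*
$$
\Delta_j(F)\le v_j(F)W_j(F\cup j),\qquad \|\partial_jx_F\|^2\le10\Delta_j(F),\qquad \Delta_j(F)\le2W_j(F\cup j)^2 .
$$

By the first inequality and (4), features with small violation contribute little in total. For the remaining features we want to apply (3) and gain from cancellation. This requires a cutoff that selects them and changes slowly with $F$. The next proposition supplies one and is the main step of the paper.

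**Proposition 2.** *For $0<q<1$ and $0<\gamma\le2$, let $c_i=1\{\bar v_i<2\gamma\}$. There are functions $g_j:2^{\mathcal P}\to[0,1]$ such that $g_j(F)=1$ whenever $j\notin F$ and $\bar v_j(F)\ge\gamma$, and*
$$
q\sum_j\Big(E_qg_j^2+\kappa\sum_iE_q\big[c_i(\partial_ig_j)^2\big]\Big)\le\frac{Cd^3\Lambda}{\gamma}.
$$

The proof in Appendix A lets $F$ evolve by resampling only the features with small violation. The resulting trajectory of residuals has a short description, and this limits the number of features that ever acquire a large violation.

### 3.3 The Stability Theorem

**Theorem 1.** *If two fitting games satisfy $\max_F|Q_F-\hat Q_F|\le\delta$, then*
$$
\|\phi(Q)-\phi(\hat Q)\|_1\le Cd^{4/3}\Lambda^{1/3}\log(2p)\,\delta^{2/3}.
$$

**Proof.** Both vectors are nonnegative with sum at most 2, so we may assume $0<\delta\le1$. Let $G=\hat Q-Q$, and let $\sigma_j\in\{\pm1\}$ be the sign of $\phi_j(Q)-\phi_j(\hat Q)$. By (2), the distance equals $\int_0^1e(q)\,dq/q$, where
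$$
e(q)=q\sum_j\sigma_jE_q\partial_jG .
$$

Fix $q$ and $\gamma\in(0,2]$. Apply Proposition 2 at each level $\gamma_l=2^l\gamma\le2$, $l\ge0$, to obtain $g_j^l$ and $c_i^l$. Define
$$
b_j(F)=1-\big(1-\max_lg_j^l(F\setminus j)\big)^2,\qquad \Xi=\sum_j\sigma_jb_j(z_j-q).
$$
The function $b_j$ does not depend on $z_j$, and equals one when $\bar v_j\ge\gamma$. Split $\partial_jG$ into $(1-b_j)\partial_jG$ and $b_j\partial_jG$. Bounding the first part by Proposition 1 and (4), and the second by (3), gives
$$
|e(q)|\le2d\gamma+\frac{\delta}{1-q}(E_q\Xi^2)^{1/2}. \tag{6}
$$
Averaging over $z_i$ and $z_j$ gives the discrete Skorokhod isometry (see Privault, 2008),
$$
E_q\Xi^2=\kappa\sum_jE_qb_j^2+\kappa^2\sum_{i\ne j}\sigma_i\sigma_jE_q[\partial_ib_j\,\partial_jb_i]. \tag{7}
$$

We claim that, with the right side evaluated at $F_0=F\setminus\{i,j\}$,
$$
|\partial_ib_j\,\partial_jb_i|\le2\sum_l\big\{c_i^l(\partial_ig_j^l)^2+c_j^l(\partial_jg_i^l)^2\big\}. \tag{8}
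$$
By symmetry, assume $\bar v_i(F_0)\ge\bar v_j(F_0)$. If $\bar v_i(F_0)<\gamma$, all indicators in (8) equal one, and the claim follows from $|\partial_ib_j|\le2\max_l|\partial_ig_j^l(F_0)|$ and its counterpart for $b_i$.

Otherwise, choose $l$ with $\gamma_l\le\bar v_i(F_0)<2\gamma_l$. Then $g_i^l(F_0)=b_i(F_0)=1$ and $c_j^l(F_0)=1$. Hence
$$
|\partial_jb_i|=1-b_i(F_0\cup j)\le\{1-g_i^l(F_0\cup j)\}^2=c_j^l(F_0)\{\partial_jg_i^l(F_0)\}^2 .
$$
Since $|\partial_ib_j|\le1$, this proves (8).

Next, $b_j^2\le4\sum_lg_j^l(F\setminus j)^2$, and $\kappa E_q\psi(F\setminus j)\le qE_q\psi(F)$ for every $\psi\ge0$. Thus (7), (8) and Proposition 2 yield
$$
E_q\Xi^2\le C\sum_l\frac{d^3\Lambda}{\gamma_l}\le\frac{Cd^3\Lambda}{\gamma}.
$$
Taking $\gamma=(d\Lambda\delta^2)^{1/3}(1-q)^{-2/3}$ in (6) gives $|e(q)|\le Cd\gamma$. If this $\gamma$ exceeds 2, the same bound follows by taking all $b_j=0$.

Finally, $\int_{1/(2p)}^1(1-q)^{-2/3}q^{-1}dq\le C\log(2p)$. The range $q<1/(2p)$ contributes at most $\delta$, because $|\partial_jG|\le2\delta$. $\blacksquare$

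## 4 The Minimax Rate for Tree Ensembles

### 4.1 The Upper Bound

We return to the setting of Section 2.

**Theorem 2.** *For every joint distribution of $(X,Y)$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
\sum_{j=1}^p|\phi_{R^2,j}-\phi_{\rho^2,j}|\le\frac{CB^2d^2}{\operatorname{var}(Y)}\left\{\frac{\log^5(2ps/\alpha)}{n}\right\}^{1/3}.
$$

**Proof.** Both $Q/(4B^2)$ and $\hat Q/(4B^2)$ are fitting games, with $L(f)=\|Y/B-f\|^2/4$ in the population and empirical $L^2$ spaces. For $f=\sum_hw_hh$, the pointwise loss is a convex combination of the variables $(Y/B-h)(Y/B-h')/4\in[-1,1]$. By Hoeffding's inequality and a union bound over pairs $(h,h')$, with probability at least $1-\alpha$ the two games differ by at most
$$
\delta=\{2\log(2|\mathcal H|^2/\alpha)/n\}^{1/2}.
$$
Since $\|\phi(\hat Q)\|_1\le\hat Q_\emptyset$,
$$
\|\phi_{R^2}-\phi_{\rho^2}\|_1\le\frac{\|\phi(\hat Q)-\phi(Q)\|_1+|\hat Q_\emptyset-Q_\emptyset|}{Q_\emptyset}.
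$$
Now apply Theorem 1, using $\log|\mathcal H|\le Cd\log(2ps)$. The claim is trivial if $\delta>1$. $\blacksquare$

For fixed $D$, $B$ and $s$, and variance bounded below, the whole decomposition is therefore consistent whenever $\log^5p=o(n)$.

The argument extends to any convex loss $\ell(y,\cdot)$ whose first two derivatives are bounded by one, such as the logistic loss. Take $L(f)=E\{\ell(Y,Bf)-\ell(Y,0)\}/B^2$. Symmetrization, contraction and bounded differences give a uniform deviation of the same order $\delta$, so Theorem 1 gives the same rate for the Shapley values of the loss reduction.

### 4.2 The Lower Bound

We construct two groups of features that compete for the budget. A signal too weak to detect decides close contests, and thereby moves an amount of credit much larger than itself.

First let $D=1$ and let $n$ be large. Put
$$
k=2\lfloor n^{1/3}/4\rfloor,\qquad\tau=\frac1{16k},\qquad\theta=\frac{k^{-3/2}}{100}.
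$$
Let $Y$ be a uniform sign, and let $\zeta^1,\zeta^2$ be uniform among the vectors in $\{\pm1\}^k$ with zero sum, all three independent. For each side $g\in\{1,2\}$ and each $j\le k$, there is a *cell* consisting of one main feature $X_{gj}$ and $k^5$ proxies $X_{gji}$. Features take two values on opposite sides of a split point, coded $\pm1$. Given $(Y,\zeta^1,\zeta^2)$, they are independent, with means
$$
(1-\tau)\zeta_j^g+\tau Y\quad\text{for }X_{gj},\qquad\tfrac12(1-\tau)\zeta_j^g+\theta_{gji}Y\quad\text{for }X_{gji}.
$$
Here $\theta_{gji}=\theta$ for *marked* proxies and is zero otherwise. Under hypothesis $g$, each cell on side $g$ has $k^2$ marked proxies, and the other side has none. At most $n^2$ features are used, and any further ones are constant.

An ensemble of stumps is now an affine function whose coefficients satisfy $\|w\|_1\le B$. Put
$$
t=\tau\sum_{g,j}w_{gj}+\sum_{g,j,i}\theta_{gji}w_{gji},\qquad\beta_{gj}=w_{gj}+\tfrac12\sum_iw_{gji},
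$$
and let $\bar\beta_g$ be the mean of $\beta_{gj}$ over $j$. The optimal intercept is zero, and one minus the risk then equals
$$
2t-\lambda\sum_{g,j}(\beta_{gj}-\bar\beta_g)^2-t^2-\sum_\iota w_\iota^2\nu_\iota,\qquad\lambda=\frac{(1-\tau)^2k}{k-1}\ge1. \tag{9}
$$
The last sum runs over all features. The mean conditional variance $\nu_\iota$ is at most $2\tau$ for a main feature, and is $1-(1-\tau)^2/4-\theta_{gji}^2$ for a proxy.

Suppose that all proxies are available, together with $a_1$ and $a_2$ main features on the two sides. Let $U_g(a_1,a_2)$ be the maximum of the first two terms of (9) over $\|w\|_1\le B$ under hypothesis $g$.

**Proposition 3.** *If $1\le a_1,a_2\le k-1$, then $(U_1-U_2)(a_1-a_2)\ge0$. If also $a_2\ge k/2$ and $a_2+\sqrt k\le a_1\le3k/4$, then $U_1-U_2\ge\theta/3$.*

**Theorem 3.** *Fix $D\ge1$ and $B\ge1$. There is $c>0$ such that, for all large $n$, all $p\ge Dn^2$ and every estimator $\tilde\phi$, some distribution with binary features and $\operatorname{var}(Y)=1$ satisfies*
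$$
P\big(\|\tilde\phi-\phi_{\rho^2}\|_1\ge cn^{-1/3}\big)\ge1/3 .
$$

**Proof.** *Separation.* Let $D=1$. Fix any marking under each hypothesis, and let $V_g=1-Q$ under hypothesis $g$. Let $\Psi_g$ be the total contribution of the main features on side 1 minus that of the main features on side 2. Write $a_1,a_2$ for the numbers of main features in $F$. By (2) and (3),
$$
\Psi_1-\Psi_2=\int_0^1\kappa^{-1}E_q[(V_1-V_2)(a_1-a_2)]\,dq. \tag{10}
$$
We have $E_q|a_1-a_2|\le\sqrt{2k\kappa}$, and (9) gives $|V_1-V_2|=O(\theta)$. Hence the values of $q$ within $k^{-1/4}$ of 0 or 1 contribute $O(\theta k^{1/2}k^{-1/8})=o(1/k)$.

For the other values of $q$, Chernoff bounds show that the following hold except with probability $\exp\{-\Omega(k^{3/4})\}$. Both counts lie in $[k^{3/4}/2,k-1]$, and $F$ contains at least $k^{7/4}/2$ proxies of each type, marked or unmarked, that occurs in each cell.

On this event, $V_g=U_g+O(k^{-7/4})$. The inequality $V_g\le U_g$ is immediate from (9). For the reverse, take a maximizer defining $U_g$. By concavity and symmetry, its weights on the available main features may be taken equal within each side. Within each cell, spread the total weight of each proxy type equally over its members in $F$. This preserves $t$ and $\beta$ and does not increase $\|w\|_1$. The last two terms of (9) then cost at most
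$$
B^2\{\tau^2+2\tau/\min(a_1,a_2)+2k^{-7/4}\}=O(k^{-7/4}).
$$

We may thus restrict (10) to this event and replace $V_g$ by $U_g$, at a cost of $O(k^{-5/4})$. By Proposition 3, the resulting integrand is nonnegative. For $q\in[0.6,0.7]$, the second condition of that proposition holds with probability bounded below, by the central limit theorem. Therefore, uniformly over the markings,
$$
\Psi_1-\Psi_2\ge c_1\theta\sqrt k-o(1/k)\ge c_2/k. \tag{11}
$$

*Indistinguishability.* We use the second-moment method for sparse detection (Ingster and Suslina, 2003). Choose the marks uniformly and independently in each cell, and reveal $\zeta^1,\zeta^2$ with every observation. Let $P_1,P_2$ be the resulting mixture laws of the sample, and $P_0$ the law without marks.

Under $P_0$, a proxy $X$ has conditional mean $m$ with $|m|\le1/2$. Marking it multiplies the likelihood of an observation by $1+\theta YX/(1+mX)$. This factor has conditional mean one and second moment $1+\theta^2/(1-m^2)\le1+2\theta^2$. If $I$ is the overlap of two independent markings, then
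$$
1+\chi^2(P_g\|P_0)\le Ee^{2n\theta^2I}\le\{1+k^{-3}(e^{0.01}-1)\}^{k^3}\le1.011 .
$$
Here $2n\theta^2\le0.01$, and we bounded each hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). So $P_1$ and $P_2$ are within $0.12$ in total variation, and every test errs with probability at least $0.44$ under one of them. By (11), an estimate with $\ell_1$ error below $c_2/(2k)$ identifies the hypothesis. This proves the case $D=1$.

*Larger depth.* Replace each nonconstant feature by a block of $D$ signs, uniform subject to their product being that feature. Given the original features, a leaf of a depth-$D$ tree has constant probability unless its path reads a complete block, which must be the block of the root. The conditional mean of the tree is therefore a function of one original feature with values in $[-1,1]$, and it is constant unless that feature's block is fully available. Conversely, each original feature is a tree of depth $D$ on its block.

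By Jensen's inequality, the new game at $F$ equals the old game at the set of blocks contained in $F$. A uniform ordering of the new features completes the blocks in uniform order. Hence each block receives in total the Shapley value of its original feature. The new data are a randomized function of the old data, so the lower bound carries over. $\blacksquare$

The two games in (11) differ by $O(k^{-3/2})$, their Shapley values differ by order $1/k$, and $p$ is polynomial in $k$. Thus the exponent $2/3$ in Theorem 1 cannot be increased, even at the price of further powers of $\log p$.

### 4.3 The Algorithm

The estimate $\phi_{R^2}$ involves $2^p$ fits, but Proposition 1 allows us to approximate it with few trees. We work with the fitting game $\hat Q/(4B^2)$.

Let $\mathrm{BOOST}(F)$ run $t$ steps of Frank–Wolfe boosting from a constant. Step $i=0,\ldots,t-1$ finds the tree on $F$ with the largest inner product with the residual, and moves toward it with step size $2/(i+2)$. For a convex objective with 1-Lipschitz gradient on a set of diameter at most 2, the result is within $\eta=8/(t+2)$ of optimal (Jaggi, 2013, Theorem 1). Put $\Gamma_p=\sum_{k=1}^p1/k$.

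> **Algorithm 1: Refit-SHAP**
>
> Initialize $T[j]=0$ for all $j$. Repeat $M$ times:
>
> 1. Draw $k\in\{1,\ldots,p\}$ with probability $1/(k\Gamma_p)$, and a uniform subset $F$ of size $k$.
> 2. Let $f=\mathrm{BOOST}(F)$.
> 3. For each feature $j$ used by $f$, let $u=L(\mathrm{BOOST}(F\setminus j))-L(f)$. If $u>2\eta$, add $\Gamma_pu/M$ to $T[j]$.
>
> Return $T$.

**Proposition 4.** *Fix $J$ groups of features and $\varepsilon,\alpha\in(0,1)$. With $t=\lceil Cd^2\Gamma_p^2/\varepsilon^2\rceil$ and $M=\lceil t\log(2J/\alpha)\rceil$, Algorithm 1 estimates the total Shapley value of every group to within $\varepsilon$, with probability at least $1-\alpha$. It builds $O\{d^7\varepsilon^{-6}\log^6(2p)\log(2J/\alpha)\}$ trees.*

Taking all $J=2^p$ groups gives $\ell_1$ error at most $2\varepsilon$. For fixed $D$ and $B$, the rate of Theorem 2 is therefore attained in polynomial time.

## 5 Conclusion

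The entire Shapley decomposition of $R^2$ can be learned from a sample of size polylogarithmic in the number of features, whatever their dependence. When $p$ is polynomial in $n$ and at least $Dn^2$, its minimax $\ell_1$ error is $n^{-1/3}$ up to logarithmic factors. The upper bound rests on convexity and smoothness of the fitting problem, and so applies beyond quadratic loss.

Three questions remain open. We have not determined the optimal power of $\log p$. The lower bound uses distributions whose oracle models lie outside the ensemble class, so a faster rate may be possible when the class contains all of them. Finally, Algorithm 1 uses an exact search for each tree, and its guarantee does not cover greedy construction of deeper trees.

## Appendix A: Proofs

We begin with two lemmas. The first adapts the use of the perceptron for covering numbers (Zhang, 2002) to a moving target.

**Lemma 1.** *Let $M_0,\ldots,M_N$ be a square-integrable martingale in the Hilbert space containing the vectors $\tilde h$, and let $\eta>0$. There are random vectors $m_t$ with $\max_h|\langle\tilde h,M_t-m_t\rangle|<\eta$, where $m_t$ is obtained from $m_{t-1}$ by adding corrections of the form $\pm\eta\tilde h/2$, and $m_{-1}=0$. The expected total number of corrections is at most $2E\|M_N\|^2/\eta^2$.*

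**Proof.** At time $t$, as long as some $h$ has $|\langle\tilde h,M_t-m\rangle|\ge\eta$, take the first such $h$ and add $\pm\eta\tilde h/2$ to $m$, with the sign of this inner product. Since $\|\tilde h\|^2\le2$, each correction lowers $\|M_t-m\|^2$ by at least $\eta^2/2$. The vector $m_{t-1}$ depends only on the past, so the next martingale step raises the expected squared distance by exactly $E\|M_t-M_{t-1}\|^2$. These increases and $E\|M_0\|^2$ sum to $E\|M_N\|^2$. $\blacksquare$

The second lemma is a variant of the sampling arguments of Haussler and Welzl (1987) and Clarkson (1995). Let $\mathcal G$ be a family of feature sets of size at most $d$. If $F$ contains no member of $\mathcal G$, let $Z(F,\mathcal G)$ count the $j$ for which $F\cup j$ contains one. Otherwise put $Z(F,\mathcal G)=0$.

**Lemma 2.** *For fixed $\mathcal G$, a Bernoulli$(q)$ subset $F$ and $u>0$, we have $P\{qZ(F,\mathcal G)\ge8du\}\le3e^{-u}$.*

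**Proof.** Put $m=8du/q$. Obtain $F'$ from $F$ by deleting each element independently with probability $1/(2d)$. A feature counted for $F$ is still counted for $F'$ with probability at least $1/2$. Given $F$ with $Z(F,\mathcal G)\ge m$, Markov's inequality therefore gives $Z(F',\mathcal G)\ge m/4$ with probability at least $1/3$. Moreover, such an $F$ avoids every feature counted for $F'$.

Given $F'$, the features outside it belong to $F$ independently, each with probability at least $q/(2d)$. Hence
$$
\tfrac13P\{Z(F,\mathcal G)\ge m\}\le\{1-q/(2d)\}^{m/4}\le e^{-u}.\qquad\blacksquare
$$

**Proof of Proposition 1.** Let $f,r$ refer to $F\setminus j$ and $f',r'$ to $F\cup j$. Write $W=W_j(F\cup j)$, and note that $\Delta_j\le2$. Convexity and (5) give
$$
\Delta_j\le\langle r,f'-f\rangle=\sum_hw_h(F\cup j)\langle\tilde h,x_{F\setminus j}\rangle\le Wv_j .
$$

A convex function with 1-Lipschitz gradient satisfies
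$$
L(f)\ge L(f')+\langle\nabla L(f'),f-f'\rangle+\tfrac12\|\nabla L(f)-\nabla L(f')\|^2 .
$$
The inner product is nonnegative by optimality of $f'$. Thus $\|r-r'\|^2\le2\Delta_j$ and $0\le\langle r',f'-f\rangle\le\Delta_j$. It follows that
$$
|\langle f',r'\rangle-\langle f,r\rangle|\le\Delta_j+\sqrt{2\Delta_j}\le2\sqrt{2\Delta_j},
$$
which gives the second inequality.

The third is trivial if $W=1$. Otherwise, delete from $f'$ the vectors that use $j$ and renormalize, obtaining $f''\in K_{F\setminus j}$ with $\|f''-f'\|\le2W$. The equality case of (5) gives $\langle r',f''-f'\rangle=0$. By smoothness, $L(f'')\le L(f')+2W^2$. $\blacksquare$

**Proof of Proposition 2.** *Step 1: Reduction to hitting probabilities.* Let $\Pi_i$ be the Markov operator that resamples $z_i$ from Bernoulli$(q)$ if $c_i=1$, and does nothing otherwise. Since $c_i$ does not depend on $z_i$, it is an orthogonal projection in $L^2$ of the product measure. Thus $\Pi=p^{-1}\sum_i\Pi_i$ is reversible, $0\le\Pi\le I$, and
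$$
p\langle g,(I-\Pi)g\rangle=\kappa\sum_iE_q[c_i(\partial_ig)^2],\qquad I-\Pi\le I-\Pi^2\le2(I-\Pi). \tag{12}
$$

Run the stationary chain $F_0,F_1,\ldots$, where step $t$ applies $\Pi_{i_t}$ with an independent uniform index $i_t$. Let $N\ge0$ be independent of all this, with $P(N\ge t)=\{p/(p+1)\}^t$. Put $A_j=\{F:j\notin F,\ \bar v_j(F)\ge\gamma\}$ and
$$
g_j(F)=P(F_{2t}\in A_j\text{ for some }t\le N\mid F_0=F).
$$
Then $g_j=1$ on $A_j$, and $\psi=g_j+p(I-\Pi^2)g_j$ vanishes off $A_j$. Hence $\langle g_j,\psi\rangle=\langle1,\psi\rangle=E_qg_j$, the classical identity between capacity and hitting probability. By (12),
$$
E_qg_j^2+\kappa\sum_iE_q[c_i(\partial_ig_j)^2]\le E_qg_j .
$$

Call $j$ *hit* if $j\notin F_{2t}$ and $v_j(F_{2t})\ge\gamma$ for some $t\le N$. The two games play symmetric roles, so it suffices to prove
$$
qE\,\#\{j:j\text{ is hit}\}\le Cd^3\Lambda/\gamma. \tag{13}
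$$

*Step 2: A short description of the trajectory.* Condition on $N$, and write $x(F)=x_F$. By Maurey's argument (Pisier, 1981), some average $f^*$ of $\lceil1/\gamma\rceil$ members of $\mathcal H$ satisfies $\|f^*-f_{F_0}\|^2\le\gamma$: independent draws from $w(F_0)$ achieve this in expectation. Choose $f^*$ as a function of $F_0$, and put $r^*=-\nabla L(f^*)$ and $x^*=(r^*,\langle f^*,r^*\rangle)$. Then $\|x^*-x(F_0)\|^2\le5\gamma$.

We use the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006). For $0\le t\le N$, define
$$
M_t=x(F_0)-x^*+\sum_{l=1}^t\{x(F_{2l})-\Pi x(F_{2l-1})\},
$$
$$
M'_t=\sum_{l=N-t+1}^N\{x(F_{2l-2})-\Pi x(F_{2l-1})\}.
$$
These are martingales for the chain and for its time reversal, respectively, and
$$
x(F_{2t})=x^*+M_t-M'_N+M'_{N-t}.
$$
By (12), Proposition 1 and (4), every increment has second moment
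$$
\langle x,(I-\Pi^2)x\rangle\le\frac{2\kappa}p\sum_iE_q[c_i\|\partial_ix\|^2]\le\frac{40\gamma q}p\sum_iE_qW_i(F\cup i)\le\frac{40d\gamma}p .
$$

Apply Lemma 1 to both martingales with $\eta=\gamma/6$, and set $\xi_t=x^*+m_t-m'_N+m'_{N-t}$. Then
$$
|\langle\tilde h,\xi_t-x(F_{2t})\rangle|<\gamma/2\qquad\text{for all }h\text{ and }t\le N. \tag{14}
$$
The sequence $(\xi_t)$ is determined by a word that lists the members of $f^*$ and, for each correction, its martingale, time, sign and vector $h$. The alphabet has at most $a=5(N+1)|\mathcal H|$ letters, and the length $R$ of the word satisfies
$$
E[R\mid N]\le\lceil1/\gamma\rceil+\frac{72}{\gamma^2}\Big(5\gamma+\frac{80d\gamma N}p\Big)\le\frac C\gamma\Big(1+\frac{dN}p\Big). \tag{15}
$$

*Step 3: A union bound over descriptions.* Now condition on the schedule $(N,i_1,\ldots,i_{2N})$. Every $\Pi_i$ preserves the product measure, so $F_{2N}$ is still a Bernoulli$(q)$ subset.

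To each possible word, with its sequence $(\xi_t)$, associate the family $\mathcal G$ of all sets $S(h)$ such that, for some $t\le N$,
$$
\langle\tilde h,\xi_t\rangle\ge\gamma/2\qquad\text{and}\qquad S(h)\cap\{i_{2t+1},\ldots,i_{2N}\}=\emptyset .
$$
This family depends only on the word and the schedule. Apply Lemma 2 to every word of length $l$, with $u+l\log(2a)$ in place of $u$. The failure probabilities sum to at most $\sum_{l\ge0}3a^l(2a)^{-l}e^{-u}=6e^{-u}$.

Let $Z^*=Z(F_{2N},\mathcal G)$ for the word actually produced in Step 2. Integrating over $u$ and averaging over the schedule gives
$$
qEZ^*\le8d\{6+E[R\log(2a)]\}\le Cd^2\Lambda/\gamma. \tag{16}
$$
The last inequality uses (15) and the fact that $N$ is geometric with mean $p$.

*Step 4: Counting the features that are hit.* For the actual word, $F_{2N}$ contains no member of $\mathcal G$. Otherwise the corresponding $S(h)$, which is not updated after time $2t$, would lie in $F_{2t}$. Then (5) and (14) would give $\langle\tilde h,\xi_t\rangle<\gamma/2$, a contradiction.

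Suppose $j$ is first hit at time $2t$. Choose $h$, as a function of $j$ and $F_{2t}$, with $S(h)\subseteq F_{2t}\cup j$ and $\langle\tilde h,x(F_{2t})\rangle\ge\gamma$. Given the past and the event $t\le N$, the variable $N-t$ has the original geometric law. So $S(h)$ avoids $i_{2t+1},\ldots,i_{2N}$ with conditional probability
$$
E(1-|S(h)|/p)^{2N}=\frac1{1+p\{1-(1-|S(h)|/p)^2\}}\ge\frac1{1+2d}.
$$
In that case $S(h)\in\mathcal G$ by (14), and $S(h)\subseteq F_{2N}\cup j$, so $j$ is counted by $Z^*$. The expected number of features hit is therefore at most $(1+2d)EZ^*$. Together with (16), this proves (13). $\blacksquare$

**Proof of Proposition 3.** Fix a hypothesis, and put $\theta_g=\theta$ on the marked side and $\theta_g=0$ on the other. We have
$$
-\lambda\sum_{g,j}(\beta_{gj}-\bar\beta_g)^2=\min_u\{\|u\|^2/\lambda-2\langle u,\beta\rangle\},
$$
where $u$ has zero sum on each side. By the minimax theorem, $U$ is the minimum of $2B\mu+\|u\|^2/\lambda$ over such $u$ and over $\mu$, subject to

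- $|\tau-u_{gj}|\le\mu$ for every available main feature;
- $|u_{gj}|\le2\mu$ and $|2\theta_g-u_{gj}|\le2\mu$ for every cell.

A cell with an available main feature forces $\mu\ge\tau/3$. Summing the lower bounds on $u_{gj}$ over one side gives $a_g(\tau-\mu)+2(k-a_g)(\theta_g-\mu)\le0$. Equivalently, $\mu\ge m(a_g,\theta_g)$, where
$$
m(a,\vartheta)=\vartheta+(\tau-\vartheta)\frac a{2k-a}.
$$
Hence $\mu\ge\mu^*=\max\{\tau/3,m(a_1,\theta_1),m(a_2,\theta_2)\}$, and $\mu^*<\tau$.

Let $\mu\in[\mu^*,\tau]$. The shortest zero-sum vector with $a_g$ specified entries at least $\tau-\mu$ has those entries equal to $\tau-\mu$, and the others equal to $-a_g(\tau-\mu)/(k-a_g)$. It satisfies all the constraints: the first value lies in $[0,2\mu]$, the second lies in $[2\theta_g-2\mu,0]$, and $\theta\le\mu$. The minimum for this $\mu$ is therefore
$$
\Phi(\mu)=2B\mu+\frac{k(\tau-\mu)^2}\lambda\sum_g\frac{a_g}{k-a_g},
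$$
and the function $\Phi$ is the same under both hypotheses.

On $[\mu^*,\tau]$ we have $a_g(\tau-\mu)/(k-a_g)\le2\tau$, so $\Phi'\ge2B-8k\tau\ge1$. Values $\mu>\tau$ cost more than $\Phi(\tau)$. Thus $U_g=\Phi(\mu_g^*)$, with
$$
\mu_1^*=\max\{\tau/3,m(a_1,\theta),m(a_2,0)\},\qquad\mu_2^*=\max\{\tau/3,m(a_1,0),m(a_2,\theta)\}.
$$
The function $m$ increases in both arguments, so $a_1\ge a_2$ implies $\mu_1^*\ge\mu_2^*$, and symmetrically. This proves the first claim.

Under the conditions of the second claim, $m(a_1,0)\ge\tau/3$. Moreover,
$$
m(a_1,\theta)-m(a_1,0)=\frac{2(k-a_1)}{2k-a_1}\,\theta\ge\frac{2\theta}5,\qquad m(a_1,\theta)-m(a_2,\theta)\ge\frac{8(\tau-\theta)}{9\sqrt k}\ge\theta .
$$
So $\mu_1^*-\mu_2^*\ge\theta/3$, and $\Phi'\ge1$ completes the proof. $\blacksquare$

## Appendix B: Complexity of the Algorithm

**Proof of Proposition 4.** For the subset $F$ drawn by Algorithm 1, definition (1) becomes $\phi_j=\Gamma_pE[z_j\Delta_j(F)]$. For $j\in F$, let $u_j$ be the value $u$ accepted in step 3, or zero if none is accepted.

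If $f$ does not use $j$, then $\Delta_j\le\eta$. If it does, the measured $u$ is within $\eta$ of $\Delta_j$. An accepted value thus has $\Delta_j>\eta$, and a rejected one has $\Delta_j\le3\eta$. In every case,
$$
|u_j-\Delta_j|\le\min(\Delta_j,3\eta)\le\sqrt{3\eta\Delta_j}.
$$

The third inequality of Proposition 1 gives $\sum_{j\in F}\sqrt{\Delta_j}\le\sqrt2\,d$ and $\sum_{j\in F}\Delta_j\le2d$. The $\ell_1$ bias of the output is therefore at most $\Gamma_pd\sqrt{6\eta}\le\varepsilon/2$. In each repetition, the sum of $\Gamma_pu_j$ over any group lies in $[0,4d\Gamma_p]$. Hoeffding's inequality and a union bound over the $J$ groups bound the sampling error by $\varepsilon/2$, with probability at least $1-\alpha$.

Finally, $f$ uses at most $dt$ features, so the algorithm builds at most $Mt(1+dt)$ trees. Each can be found by enumeration in $O(nD|\mathcal H|)$ operations, which is polynomial for fixed $D$. $\blacksquare$
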